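# A Short Proof of the Rate of Convergence of the 2-Coordinate Descent Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Beck proved that the 2-coordinate descent method minimizes a smooth convex function over a one-sided simplex at the rate $O(n^2/k)$. We give a short proof of this theorem that needs no auxiliary lemmas and yields a constant that is never larger. It rests on one observation: the index selection strategy forces every coordinate to have either a small slope or a small distance to its bound. The same observation covers the double-sided setting, and it gives the rate $O(n/k)$ for a suitable choice of the method's parameters.

**Keywords** Convex optimization · Simplex constraints · Coordinate descent · Rate of convergence

## 1 Introduction

Decomposition methods change only a few variables at each iteration. When the sum of the variables is prescribed, at least two must move together, as in Platt's sequential minimal optimization algorithm for support vector machines [1]. Hush and Scovel [2] obtained polynomial iteration bounds for methods of this type through "rate certifying" pairs, and List and Simon [3] extended their approach to convex quadratic programming.

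For general smooth functions, Tseng and Yun [4] analyzed Gauss–Southwell-type rules by means of conformal realizations. Ramesh et al. [5] used the same tool to obtain a linear rate under a proximal Polyak–Łojasiewicz condition. Beck, Pauwels and Sabach [6] derived sublinear rates for working set methods from their predicted decrease framework. Konnov [7] studied a method that selects pairs by two prescribed thresholds, one for differences of partial derivatives and one for distances to the bounds.

This paper concerns the method of Beck [8] and its main result, the efficiency estimate [8, Theorem 6.1]. The works above treat other selection rules or other hypotheses, and the only earlier proof of this estimate known to us is the original one. That proof obtains a sufficient decrease theorem from a lemma on projected gradient steps. It then passes to a reduced problem in $n-1$ variables, bounds the optimality gap term by term through a chain of inequalities between minima and maxima, and invokes a lemma on recursive sequences.

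We keep the classical plan, also followed in [8], of comparing the decrease in one step with the optimality gap. The simplification lies in the estimate of the gap, which is the bulk of the original proof. We split the coordinates by two thresholds of the kind used in [7], observing that Beck's rule supplies such thresholds by itself. The gap is then bounded by counting. The other two steps are textbook computations (see, e.g., [9]) and are carried out in place.

Section 2 fixes the setting and Sect. 3 describes the method. The proof is in Sect. 4. Two by-products, in Sects. 4.1 and 5, address the questions on the dimension and on upper bounds raised in [8, Sect. 8]. The main proof uses neither.

## 2 Problem Formulation and Notation

We write $\mathbf e_i$ for the $i$-th unit vector and $\nabla_i f$ for the $i$-th partial derivative. For $n\ge2$, consider

$$
\text{(P)}\qquad \min\{f(\mathbf x):\mathbf x\in X\},\qquad X=\Big\{\mathbf x\in\mathbb R^n:\ \sum_{i=1}^n x_i=K,\ \ l_i\le x_i\le u_i\Big\}\neq\emptyset ,
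$$

where all $l_i$ are finite. Until Sect. 5 we work in the *one-sided setting*, in which all $u_i=\infty$.

**Assumption 1**

- *The function $f$ is convex and continuously differentiable over $X$.*
- *Positive numbers $\bar L_{i,j}$, $i\ne j$, are given such that $\nabla_if-\nabla_jf$ changes by at most $\bar L_{i,j}|t|$ between any two feasible points $\mathbf x$ and $\mathbf x+t(\mathbf e_i-\mathbf e_j)$.*

In the terminology of [8], the $\bar L_{i,j}$ are upper bounds on the local Lipschitz constants. Let $\bar L_{\min}$ and $\bar L_{\max}$ be the smallest and the largest of them. Since $X$ is compact, (P) has a solution $\mathbf x^*$, with value $f^*$. Fix any

$$R\ge K-\sum_{i=1}^n l_i ,$$

and put

$$
B=\max_{\mathbf x\in X}\|\nabla f(\mathbf x)\|_\infty,\qquad
\alpha=\sqrt{\bar L_{\max}}\,R,\qquad
\beta=\frac{2B}{\sqrt{\bar L_{\min}}},\qquad
A=\max\{\alpha,\beta\}.
$$

## 3 The 2-Coordinate Descent Method

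The one-sided method of [8] is as follows. Ties are broken arbitrarily.

**Initialization:** $\mathbf x^0\in X$.

**General Step** ($k=0,1,\ldots$), with $\mathbf x=\mathbf x^k$:

(a) Choose $j$ minimizing $\nabla_jf(\mathbf x)$. For $i\neq j$, let
$$
g_i=\nabla_if(\mathbf x)-\nabla_jf(\mathbf x)\in[0,2B],\qquad t_i=\min\{g_i/\bar L_{i,j},\ x_i-l_i\}.
$$

(b) Choose $p\ne j$ maximizing $\sqrt{\bar L_{p,j}}\;t_p$, and denote the maximum by $s$.

(c) Set $\mathbf x^{k+1}=\mathbf x-t(\mathbf e_p-\mathbf e_j)$, where either $t=t_p$ (*partial minimization*) or $t$ minimizes the resulting function value over $[0,x_p-l_p]$ (*full minimization*).

## 4 Rate of Convergence in the One-Sided Setting

**Theorem 4.1** *Let $C=A+(n-2)\beta$. With either full or partial minimization,*

$$
f(\mathbf x^k)-f^*\le\frac{2C^2}{k}\le\frac{2A^2(n-1)^2}{k},\qquad k=1,2,\ldots
$$

*Proof* The second inequality holds because $\beta\le A$. For the first, let $h_k=f(\mathbf x^k)-f^*$ and consider iteration $k$ in the notation of Sect. 3.

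For $0\le\tau\le t_p$, the function $f(\mathbf x-\tau(\mathbf e_p-\mathbf e_j))$ decreases at a rate of at least $g_p-\bar L_{p,j}\tau\ge\bar L_{p,j}(t_p-\tau)$. The full step is at least as good as the partial one, so in both cases

$$
h_k-h_{k+1}\ge\int_0^{t_p}\bar L_{p,j}(t_p-\tau)\,d\tau=\frac{s^2}{2}. \tag{1}
$$

Every $i\neq j$ satisfies $\sqrt{\bar L_{i,j}}\,t_i\le s$, and therefore

$$
g_i\le s\sqrt{\bar L_{\max}}\qquad\text{or}\qquad x_i-l_i\le s\big/\sqrt{\bar L_{\min}} . \tag{2}
$$

In the sum $\sum_{i\ne j}g_i(x_i-l_i)$, the indices of the first kind contribute at most $\alpha s$ *together*, since the numbers $x_i-l_i$ add up to at most $R$. Each remaining index contributes at most $\beta s$, since $g_i\le2B$. The sum is thus at most $(\alpha+(n-2)\beta)s$ if the first kind occurs, and at most $(n-1)\beta s$ otherwise. By convexity and $\sum_i x_i=\sum_i x_i^*$,

$$
h_k\le\langle\nabla f(\mathbf x),\mathbf x-\mathbf x^*\rangle=\sum_{i\ne j}g_i(x_i-x_i^*)\le\sum_{i\ne j}g_i(x_i-l_i)\le Cs. \tag{3}
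$$

As long as $h_{k+1}>0$, (1) and (3) give

$$
\frac1{h_{k+1}}-\frac1{h_k}\ge\frac{h_k-h_{k+1}}{h_k^2}\ge\frac1{2C^2}.
$$

Summing over the iterations, we find that either $h_k=0$ or $1/h_k\ge k/(2C^2)$. □

*Remark 4.1* The outer bound in Theorem 4.1 is [8, Theorem 6.1], up to a slip in the definition of $R$. The proof in [8] uses $R=\max_{\mathbf x\in X}\|\mathbf x-\mathbf l\|_\infty$, which equals $K-\sum_i l_i$, whereas formula (31) there reads $R=K-\min_i l_i$. Our theorem covers the first value always. It covers the printed value whenever that is at least as large, in particular when $\mathbf l\ge\mathbf 0$.

For negative lower bounds, the printed version can fail. Take $n=2$, $K=l_1=l_2=-1$, $f(\mathbf x)=x_1$, $\bar L_{1,2}=\bar L_{2,1}=10$ and $\mathbf x^0=(0,-1)$. One partial step gives $h_1=0.9$, while the printed value $R=0$ would give $h_1\le0.8$.

### 4.1 Dependence on the Dimension

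In the constant $C$, the dimension multiplies only $\beta$. Since the $\bar L_{i,j}$ are merely upper bounds, we may reduce $\beta$ by enlarging them.

**Corollary 4.1** *Let $R>0$, and suppose that Assumption 1 holds with all constants equal to $L_0$. If the method is run with all $\bar L_{i,j}$ equal to $\Lambda=\max\{L_0,\,2(n-1)B/R\}$, then*

$$
f(\mathbf x^k)-f^*\le\frac{8\max\{L_0R^2,\ 2(n-1)BR\}}{k},\qquad k=1,2,\ldots
$$

*Proof* Here $(n-1)\beta\le\alpha$, so $C\le2\alpha=2\sqrt\Lambda\,R$. □

A factor of order $n$ cannot be avoided.

*Example 4.1* Fix $k\geq1$ and let $n=4k+1$. Minimize $f(\mathbf x)=1-x_n$ over the unit simplex, starting from $\mathbf x^0=\frac1{n-1}(1,\ldots,1,0)$. Then $B=R=1$, and the choice $\bar L_{i,j}=1$ gives $A=2$. After $k$ steps of any feasible method that changes two coordinates at a time, at least half of the first $n-1$ coordinates are untouched. Hence

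$$
f(\mathbf x^k)-f^*\ge\frac12=\frac{n-1}{8k}.
$$

In particular, no bound $cA^2/k$ with an absolute constant $c$ holds for all $n$ and $k$.

## 5 Rate of Convergence in the Double-Sided Setting

We now allow finite upper bounds, keeping the lower bounds finite. At $\mathbf x=\mathbf x^k$, for each pair $i\neq j$ with $\nabla_if(\mathbf x)\ge\nabla_jf(\mathbf x)$, let

$$
t_{i,j}=\min\Big\{\frac{\nabla_if(\mathbf x)-\nabla_jf(\mathbf x)}{\bar L_{i,j}},\ x_i-l_i,\ u_j-x_j\Big\}.
$$

The double-sided method of [8] chooses such a pair $(p,q)$ maximizing $\sqrt{\bar L_{p,q}}\,t_{p,q}$ and sets $\mathbf x^{k+1}=\mathbf x-t(\mathbf e_p-\mathbf e_q)$. Here $t$ is either $t_{p,q}$ or the best feasible nonnegative stepsize.

**Theorem 5.1** *The bounds of Theorem 4.1 also hold for the double-sided method.*

*Proof* Let $s=\sqrt{\bar L_{p,q}}\,t_{p,q}$. The integration in (1), applied to the pair $(p,q)$, gives $h_k-h_{k+1}\ge s^2/2$. It remains to show that $h_k\le Cs$.

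Call an index $i$ *open* if $u_i-x_i>s/\sqrt{\bar L_{\min}}$. Among the open indices, let $j$ have the smallest partial derivative. If no index is open, let $j$ have the largest partial derivative of all. With $g_i=\nabla_if(\mathbf x)-\nabla_jf(\mathbf x)$, convexity again gives $h_k\le\sum_{i\ne j}g_i(x_i-x_i^*)$.

- If $g_i<0$, then $i$ is not open, so its term is at most $2B(u_i-x_i)\le\beta s$.
- If $g_i>0$, then $j$ is open, so $\sqrt{\bar L_{i,j}}\,(u_j-x_j)>s$. The inequality $\sqrt{\bar L_{i,j}}\,t_{i,j}\le s$ therefore forces (2). The term is at most $g_i(x_i-l_i)$.

Thus the terms with $0<g_i\le s\sqrt{\bar L_{\max}}$ total at most $\alpha s$, and every other term is at most $\beta s$. The count that gave (3) now gives $h_k\le Cs$. □

## 6 Conclusions

The efficiency estimate of [8] follows from the alternative (2), one integration and one telescoping sum. The same alternative extends the estimate to problems with upper bounds. It also makes the dependence on the dimension linear, which is the best possible order, once the constants $\bar L_{i,j}$ are suitably enlarged. We do not know whether the quadratic dependence is necessary when they are not enlarged.

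## References

1. Platt, J.C.: Fast training of support vector machines using sequential minimal optimization. In: Advances in Kernel Methods: Support Vector Learning, pp. 185–208. MIT Press, Cambridge (1999)
2. Hush, D., Scovel, C.: Polynomial-time decomposition algorithms for support vector machines. Mach. Learn. **51**, 51–71 (2003)
3. List, N., Simon, H.U.: General polynomial time decomposition algorithms. J. Mach. Learn. Res. **8**, 303–321 (2007)
4. Tseng, P., Yun, S.: A coordinate gradient descent method for linearly constrained smooth optimization and support vector machines training. Comput. Optim. Appl. **47**, 179–206 (2010)
5. Ramesh, A.V., Mishkin, A., Schmidt, M., Zhou, Y., Lavington, J.W., She, J.: Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169 (2023)
6. Beck, A., Pauwels, E., Sabach, S.: Primal and dual predicted decrease approximation methods. Math. Program. **167**, 37–73 (2018)
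7. Konnov, I.V.: Selective bi-coordinate variations for resource allocation type problems. Comput. Optim. Appl. **64**, 821–842 (2016). For box constraints, see also arXiv:1602.05690
8. Beck, A.: The 2-coordinate descent method for solving double-sided simplex constrained minimization problems. J. Optim. Theory Appl. **162**, 892–919 (2014)
9. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer, Boston (2004)
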